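# On adaptive deconvolution of signals satisfying unknown differential inequalities

Claude

*Autonomous unpublished manuscript*

A signal is observed through a known convolution kernel in white noise. It satisfies an $L_p$ inequality for an unknown constant-coefficient differential operator of order at most $l$, with $p$ known. On the line, we show that for every kernel, and for pointwise as well as integral losses, one estimator attains the minimax risk for the known operator up to a factor of order $\sqrt{l\ln Q}$ (plus $l$ if $p=1$ or $\infty$) and a remainder $Q^{-l}$. Here $Q$ bounds the parameters of the operator, including the inverse distance of its roots from the imaginary axis. For $p=2$ and pointwise loss, the corresponding inflation of the noise level is unavoidable for every non-zero kernel. A local version holds for a given window, but adapting to the window as well can cost a power of the noise level. In the plane, for band-limited signals, adaptation at polylogarithmic cost for all kernels and losses is possible if and only if $4/3\le p\le4$.

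*Keywords:* adaptive estimation; deconvolution; differential inequalities; Fourier multipliers

## 1. Introduction

Let $f$ be an unknown bounded real function, and suppose that we observe

$$dy(t)=(Kf)(t)\,dt+\varepsilon\,dW(t),\qquad t\in\mathbb R\ \text{ or }\ t\in\mathbb R^2. \tag{1}$$

Here $dW$ is Gaussian white noise, $\varepsilon>0$ is known, and $Kf=K*f$ for a known finite signed measure $K$. We write $\hat K(\lambda)=\int e^{-i\lambda\cdot t}K(dt)$. A point mass gives direct observations.

Goldenshluger (1999) estimated $f(t_0)$ in this model under a local bound $\|f^{(l)}\|_p\le L$ with unknown parameters. Combining the linear functional strategy with the scheme of Lepskii (1991), he obtained adaptation at logarithmic cost for polynomially decaying $\hat K$, and at no cost for exponentially decaying $\hat K$. Later developments include Butucea and Comte (2009) and Lepski and Willer (2019). One of his motivations was that signals may oscillate rapidly. A bound on $f^{(l)}$ describes such signals poorly: for $a(t)\cos\omega t$ the constant $L$ grows like $\omega^l$, however smooth the amplitude is.

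A better description is $\|P(d/dt)f\|_p\le L$, with an *unknown* polynomial $P$. For direct observations this problem was studied by Goldenshluger and Nemirovski (1997), following ideas of Nemirovski. It led to a theory of denoising under unknown shift-invariant structure; see Juditsky and Nemirovski (2009), Harchaoui *et al.* (2018) and Ostrovskii (2024). The last paper obtains nearly optimal dependence on the order for exact recurrence relations. We know of no counterpart of these results for general deconvolution.

In model (1) the attainable accuracy depends strongly on where the roots of $P$ lie relative to $\hat K$. Each $P$ therefore needs its own benchmark, and the classes to be compared are not nested. For non-nested convex classes, adaptation may cost a power of $\varepsilon$ (Cai and Low 2005).

We prove that on the line this does not happen for differential inequalities with polynomially bounded parameters, whatever the kernel (Theorem 1). The transform $\hat K$ may vanish, oscillate, or decay at any speed. The loss may be pointwise or integral, and the minimax rates need not be known. For $p=2$ the joint dependence on the order and on the parameter range is optimal (Theorem 2). The result is local if the window is given, and Theorem 3 shows that the window and the operator cannot in general both be learnt. In the plane the answer depends on $p$: the analogous statement for band-limited signals holds exactly when $4/3\le p\le4$. For $p>4$ it already fails for out-of-focus blur (Theorem 4).

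These results concern what is statistically possible. The exponent $p$ is known, and the procedure combines near-minimax estimators for known operators over a net whose size grows exponentially with the order. Unlike the methods cited for direct observations, it is not claimed to be computationally efficient.

Section 2 describes the estimator, Section 3 states the results, and Section 4 contains their proofs.

## 2. Construction of estimator

We read (1) as the observation of $Y(h)=\langle Kf,h\rangle+\varepsilon W(h)$ for all $h\in L_1\cap L_2$. Fix $p\in[1,\infty]$, and let $D$ be a closed interval, the line, or the plane. Let $X$ be the space of bounded uniformly continuous functions in $L_p(D)$.

**Assumption L.** *The loss $\|\cdot\|_*$ is a seminorm in which $X$ is separable, and $\|f\|_*\le\|f\|_{L_p(D)}+\|f\|_{L_\infty(D)}$.*

Examples are $|f(t_0)|$, the $L_r(D)$-norm for $p\le r<\infty$, and any $L_r$-norm on a unit subinterval of $D$. Estimators take values in $X$ and may be randomized. Put

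$$\mathcal R_\varepsilon[\tilde f;F]=\sup_{f\in F}\big(E_f\|\tilde f-f\|_*^2\big)^{1/2},\qquad \mathcal R_\varepsilon[F]=\inf_{\tilde f}\mathcal R_\varepsilon[\tilde f;F].$$

The minimax risk increases with $\varepsilon$ and with $F$, and $\mathcal R_{a\varepsilon}[aF]=a\mathcal R_\varepsilon[F]$. Hence, for convex symmetric $F$,

$$\mathcal R_{\kappa\varepsilon}[\gamma F]\le\max\{\kappa,\gamma\}\,\mathcal R_\varepsilon[F]. \tag{2}$$

For the loss $|f(t_0)|$ and uniformly bounded $F$, the linear functional strategy gives

$$\mathcal R_\varepsilon[F]\le\sup_{f\in F}|(f-\phi*f)(t_0)|+\varepsilon\|\hat\phi/\hat K\|_2 \tag{3}$$

whenever $\phi\in L_1$ is real and $\hat K\ne0$ on the support of $\hat\phi$. Indeed, if this support is compact, Wiener's lemma provides $h\in L_1\cap L_2$ with $E_fY(h)=(\phi*f)(t_0)$. The general case follows by convolving $\phi$ with Fejér kernels.

The idea of the construction is that filters commute with $K$. Suppose $f$ lies in one of two classes, but we do not know which. We look for a filter that in either case splits $f$ into one part from an enlargement of each class. The parts can then be estimated separately.

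**Assumption S.** *Sets $\mathcal F_1,\dots,\mathcal F_N$ and $\mathcal G_1,\dots,\mathcal G_N$ are bounded in $\|\cdot\|_*$, with $\|f\|_*\le T$ on every $\mathcal F_i$. For all $i,j$ there is a real even finite measure $\mu_{ij}$ with $0\le\hat\mu_{ij}\le1$ and*

$$\mu_{ij}*f\in\mathcal G_i,\qquad f-\mu_{ij}*f\in\mathcal G_j\qquad\text{for all }f\in\mathcal F_i\cup\mathcal F_j .$$

Fix an integer $n\ge1$ and a tolerance $\xi>0$. Put $\sigma=\varepsilon\sqrt n$ and $\rho_i=\mathcal R_\sigma[\mathcal G_i]+\xi$, and number the sets so that $\rho_1\le\dots\le\rho_N$. Let $\mathcal E_i$ be an estimator with $\mathcal R_\sigma[\mathcal E_i;\mathcal G_i]\le\rho_i$. Below, the letter $Z$ denotes independent simulated white noises.

1. Form $Y_k=Y+\sigma(Z_k-n^{-1}\sum_vZ_v)$, $k=1,\dots,n$. Their covariances show that these are independent observations of $f$ at noise level $\sigma$.

2. For $i\le j$ and $\mu=\mu_{ij}$, form $h\mapsto Y_k(\mu*h)+\sigma Z(Sh)$, where $S$ has Fourier multiplier $(1-\hat\mu^2)^{1/2}$. This is an observation of $\mu*f$ at level $\sigma$; apply $\mathcal E_i$ to it. In the same way apply $\mathcal E_j$ to an observation of $f-\mu*f$, and add the two results.

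3. Among the $n$ sums obtained, let $\tilde f_{ij}$ be the first that is within distance $8\rho_j$ of more than half of them. If there is none, put $\tilde f_{ij}=0$.

4. Let $i_*$ be the least $i$ such that $\|\tilde f_{ii}-\tilde f_{ij}\|_*\le24\rho_j$ for all $j\ge i$. Put $\tilde f=\tilde f_{i_*i_*}$ if its seminorm is at most $2T$, and $\tilde f=0$ otherwise.

Step 3 is the majority device of Nemirovski and Yudin (1983). Step 4 is Lepskii's rule with pairwise auxiliary estimators, in the spirit of Cai and Low (2005), Goldenshluger and Lepski (2008) and Juditsky and Nemirovski (2020; 2022). The new ingredient is Step 2, together with the verification of Assumption S.

**Lemma 1.** *Under Assumptions L and S, for every $k\le N$,*

$$\mathcal R_\varepsilon[\tilde f;\mathcal F_k]\le36\,\mathcal R_{\varepsilon\sqrt n}[\mathcal G_k]+36\xi+3T\sqrt N e^{-n/16}.$$

*Proof.* Let $f\in\mathcal F_k$, and consider a pair $i\le j$ containing $k$. Each sum in Step 2 has root mean square error at most $2\rho_j$, so it is within $4\rho_j$ of $f$ with probability at least $3/4$. By Hoeffding's inequality, more than half of the sums are this close, except with probability $e^{-n/8}$. In that case $\|\tilde f_{ij}-f\|_*\le12\rho_j$.

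Suppose this holds for all $N$ pairs containing $k$. Then $k$ passes the test in Step 4, so $i_*\le k$, and

$$\|\tilde f_{i_*i_*}-f\|_*\le\|\tilde f_{i_*i_*}-\tilde f_{i_*k}\|_*+\|\tilde f_{i_*k}-f\|_*\le36\rho_k.$$

The final truncation never increases the error, and it bounds the error by $3T$ on every outcome. □

## 3. Adaptive deconvolution

### 3.1. Signals on the line

Write $\partial=d/dt$. Fix an integer $l\ge1$ and numbers $\eta>0$ and $Q\ge\max\{2,l,1/\eta\}$. Let $\mathcal H(l,\eta,Q)$ consist of the real rational functions

$$H(z)=A\,\frac{(z-w_1)\cdots(z-w_{k'})}{(z-z_1)\cdots(z-z_k)},\qquad 0\le k'<k\le l,\qquad Q^{-l}\le|A|\le Q^l,$$

whose zeros and poles lie in $\{|\mathrm{Re}\,z|\ge\eta,\ |z|\le Q\}$. We call $A$ the gain. Let $H(\partial)$ be convolution with the integrable function whose Fourier transform is $H(i\lambda)$, and put

$$F_H=\{H(\partial)u:\ \|u\|_p\le1\}.$$

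For $H=L/P$ this is the set of $f\in L_p$ with $\|P(\partial)f\|_p\le L$. Allowing a numerator lets us treat sums of oscillations of unequal smoothness as well.

For $M\in(0,\infty]$, the local class $F_H(D)$ consists of the bounded functions with $|f|\le M$ that agree on $D$ with a member of $F_H$. For $b\in(0,\infty]$, let $D_b$ be the closed $b$-neighbourhood of $D$. Set

$$\kappa=\sqrt{l\ln Q},\qquad\gamma=\gamma_0\Big(1+\frac{9l}{b\eta}\Big)^{4l},\qquad\gamma_0=\begin{cases}1,&p=2,\ M=\infty,\\ \sqrt l,&1<p<\infty,\ p\ne2,\ M=\infty,\\ l,&\text{otherwise.}\end{cases}$$

**Theorem 1.** *Let $K$ be any finite signed measure, let $\varepsilon>0$, and let Assumption L hold. There is an estimator $\tilde f$, not depending on $H$, such that for all $H\in\mathcal H(l,\eta,Q)$*

$$\mathcal R_\varepsilon[\tilde f;F_H(D_b)]\le C\,\mathcal R_{\kappa\varepsilon}[\gamma F_H(D)]+Q^{-l}\le C\max\{\kappa,\gamma\}\,\mathcal R_\varepsilon[F_H(D)]+Q^{-l}. \tag{4}$$

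*The constant $C$ depends on $p$ only.*

Taking $D=\mathbb R$ and $b=M=\infty$ gives, for $1<p<\infty$,

$$\mathcal R_\varepsilon[\tilde f;F_H]\le C\sqrt{l\ln Q}\;\mathcal R_\varepsilon[F_H]+Q^{-l}. \tag{5}$$

For bounded $D$, the estimator needs the structure on a larger window than the benchmark does. The margin $b$ costs only an absolute constant once $b\ge l^2/\eta$. One may take $Q$ to be any fixed power of $1/\varepsilon$. The estimators $\mathcal E_i$ may be nonlinear, so (4) also covers $L_r$ losses for which linear methods are suboptimal.

Here is an explicit consequence. Put $\bar\varepsilon=\varepsilon\sqrt{\ln(1/\varepsilon)}$.

**Corollary 1.** *Let $K$ be a probability measure with non-vanishing $\hat K$. Fix $l$, $p$ and $a\ge1$, and let $\varepsilon\le1/2$. Suppose that $|f|\le1$ and that, on $[t_0-2,t_0+2]$,*

$$f(t)=\mathrm{Re}\sum_{j=1}^ka_j(t)e^{i\omega_jt},\qquad\|a_j\|_p+\|a_j^{(s_j)}\|_p\le1,\qquad|\omega_j|\le\varepsilon^{-a},$$

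*with integers $s_j\ge1$ and $2\sum_js_j\le l$. Put $q_j=s_j-1/p$. An estimator that uses none of $k,s_j,\omega_j$ satisfies*

$$\big(E|\tilde f(t_0)-f(t_0)|^2\big)^{1/2}\le C(l,p,a)\sum_{j=1}^k\inf_{\Delta\ge1}\Big[\Delta^{-q_j}+\bar\varepsilon\Big(\int_{|\lambda-\omega_j|\le\Delta}\frac{d\lambda}{|\hat K(\lambda)|^2}\Big)^{1/2}\Big].$$

If $|\hat K(\lambda)|\ge c(1+|\lambda|)^{-\alpha}$ and $\bar\varepsilon|\omega|^\alpha\le1$, a term of this sum is at most of order

$$\bar\varepsilon^{\,q/(q+\alpha+1/2)}+(\bar\varepsilon|\omega|^\alpha)^{2q/(2q+1)}.$$

For the standard Gaussian kernel it is at most of order $(\sqrt{2\ln(1/\varepsilon)}-|\omega|)^{-q}$, provided the difference is at least 2. At $\omega=0$ these are the two rates of Goldenshluger (1999).

The next result shows that the factor $\kappa$ is needed, whatever the kernel.

**Theorem 2.** *Let $K\neq0$, $p=2$ and $\|f\|_*=|f(0)|$, and fix an integer $s\ge1$. There are $c,\varepsilon_0>0$, depending only on $K$ and $s$, with the following property. Let $\varepsilon\le\varepsilon_0$, $Q=1/\varepsilon$ and $2s\le l\le Q^{1/10}$. If $B,\tau\ge1$ and some estimator satisfies*

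$$\mathcal R_\varepsilon[\tilde f;F_H]\le B\,\mathcal R_{\tau\varepsilon}[F_H]+Q^{-l}\qquad\text{for all }H\in\mathcal H(l,1/Q,Q),$$

*then $B^{2s/(2s-1)}\tau\ge c\sqrt{l\ln Q}$.*

Theorem 1 attains constant $B$ with $\tau=\sqrt{l\ln Q}$, which is therefore the right order of noise inflation. Taking $\tau=1$ and $s$ large shows that the exponent $1/2$ in (5) cannot be lowered uniformly in $l$. Theorem 2 applies to the Gaussian kernel too. This is consistent with the free adaptation found by Goldenshluger (1999), where the class stays fixed as $\varepsilon\to0$.

For direct observations, Goldenshluger and Nemirovski (1997) also select the window from the data. In deconvolution there is an obstruction. Let $S(\omega,d)$ consist of the functions with $|f|\le1$ that equal a multiple of $\cos\omega t$ on $[-d,d]$.

**Theorem 3.** *Let $|\hat K(\lambda)|\asymp(1+|\lambda|)^{-\alpha}$ with $\alpha>0$, and let $\|f\|_*=|f(0)|$. Put $d=\varepsilon^{1/(\alpha+1)}$ and $\omega=d^{-1-1/(2\alpha)}$. As $\varepsilon\to0$, both $\mathcal R_\varepsilon[S(0,d)]$ and $\mathcal R_\varepsilon[S(\omega,1)]$ are $O(\varepsilon^{1/(2\alpha+2)})$, whereas $\mathcal R_\varepsilon[S(0,d)\cup S(\omega,1)]$ stays bounded away from zero.*

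### 3.2. Signals in the plane

Now let $D=\mathbb R^2$ and $Q\ge2$. Let $\mathcal P(l,Q)$ be the set of real polynomials in two variables of degree at most $l$, with coefficients bounded by $Q$. No ellipticity is required, so the wave, heat and Helmholtz operators are all allowed. Put

$$V_P=\{f:\ \|P(\partial)f\|_p\le1,\ \ \|f\|_p\le Q,\ \ \operatorname{supp}\hat f\subset\{|\lambda|\le Q\}\}.$$

**Theorem 4.** (i) *Let $4/3\le p\le4$. For every finite signed measure $K$, every $\varepsilon>0$ and every loss satisfying Assumption L, there is an estimator with*

$$\mathcal R_\varepsilon[\tilde f;V_P]\le C(l)(\ln Q)^7\,\mathcal R_\varepsilon[V_P]+Q^{-1}\qquad\text{for all }P\in\mathcal P(l,Q).$$

(ii) *Let $p\in[1,\infty]\setminus[4/3,4]$ and $Q=\varepsilon^{-7}$. There are $c>0$ and a loss satisfying Assumption L such that, for every small $\varepsilon$, some kernel and some $P_0,P_1\in\mathcal P(2,Q)$ satisfy*

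$$\mathcal R_\varepsilon[V_{P_0}]+\mathcal R_\varepsilon[V_{P_1}]\le\varepsilon^c,\qquad\mathcal R_\varepsilon[V_{P_0}\cup V_{P_1}]\ge c.$$

*For $p>4$ the loss may be $|f(0)|$ and the kernel the uniform distribution on the unit disc.*

## 4. Proofs

The $L_p$ operator norm of a Fourier multiplier $m$ is written $\|m\|_{M_p}$. We fix a smooth even function $\chi:\mathbb R\to[0,1]$, supported in $[-1,1]$ and equal to 1 on $[-1/2,1/2]$. Constants $c,C$ may change from line to line.

We use the inequality of Rubio de Francia (1985): if $S_I$ are the Fourier projections onto disjoint intervals and $2\le p<\infty$, then

$$\Big\|\Big(\sum_I|S_Ig|^2\Big)^{1/2}\Big\|_p\le C_p\|g\|_p. \tag{6}$$

### 4.1. Proof of Theorem 1

The splitting filter is built from rational functions. Their multiplier norms can be bounded without reference to the position of the poles. Part (a) below is a known argument from control theory (Boyd and Doyle 1987; Glover *et al.* 1988).

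**Lemma 2.** *Let $m$ be a rational function of degree at most $k$, where $k\ge1$, with $|m|\le1$ on $\mathbb R$. Then:*

(a) *$m$ is the Fourier transform of a measure of total variation at most $1+4k$;*

(b) *$\|m\|_{M_p}\le C_p\sqrt k$ for $1<p<\infty$, and $\|m\|_{M_2}\le1$.*

*Proof.* (a) By partial fractions, $m=m(\infty)+\hat h$, where on each half-line $h$ is a decaying exponential polynomial of order at most $k$. The operator on $L_2(0,\infty)$ with kernel $h(s+t)$ therefore has rank at most $k$. It is obtained by reflecting a function, applying the multiplier $m$, and restricting to $(0,\infty)$, so its norm is at most 1.

Its singular value decomposition reads $h(s+t)=\sum_{j\le k}\sigma_ju_j(s)v_j(t)$, with $\sigma_j\le1$ and continuous $u_j,v_j$ of unit $L_2$-norm. Setting $s=t$ and integrating gives $\int_0^\infty|h|\le2k$. The negative half-line is treated in the same way.

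(b) The case $p=2$ is Plancherel's theorem. By duality assume $p>2$. Taking real and imaginary parts, we may assume that $m$ is real, of degree at most $2k$. Then

$$m=-1+\int_{-1}^1\mathbf 1_{\{m>x\}}\,dx. \tag{7}$$

Each set $\{m>x\}$ is a union of at most $2k+1$ disjoint intervals. By the Cauchy–Schwarz inequality and (6), its indicator has multiplier norm at most $C_p\sqrt{2k+1}$. □

**Lemma 3.** *For $G,H\in\mathcal H(l,\eta,Q)$ there is a real even finite measure $\mu$ with $0\le\hat\mu\le1$ such that*

$$\mu*f\in C\gamma F_G(D),\qquad f-\mu*f\in C\gamma F_H(D)\qquad\text{for all }f\in F_G(D_b)\cup F_H(D_b).$$

*Proof.* Abbreviate $G(i\lambda)$ and $H(i\lambda)$ to $G_\lambda$ and $H_\lambda$, and put

$$m(\lambda)=\frac{|G_\lambda|^2}{|G_\lambda|^2+|H_\lambda|^2}.$$

This function is even, rational of degree at most $4l$, and takes values in $[0,1]$. Also $m|H/G|\le1/2$.

Shifting $\lambda$ by $x$ changes the modulus of each linear factor of $G$ or $H$ by a factor of at most $1+|x|/\eta$. Thus $\lambda\mapsto m(\lambda-x)H_\lambda/G_\lambda$ is rational of degree at most $6l$, and

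$$|m(\lambda-x)H_\lambda/G_\lambda|\le(1+|x|/\eta)^{4l}. \tag{8}$$

Let $k=4l$ and $\beta=b/(k+2)$. Let $U$ be a random variable with density proportional to $(\sin\beta x/\beta x)^{k+2}$; if $b=\infty$, take $U=0$. Its characteristic function vanishes outside $[-b,b]$. Moreover,

$$E|\beta U|^k=\frac{\int x^{-2}\sin^{k+2}x\,dx}{\int(\sin x/x)^{k+2}\,dx}\le\frac{\pi}{2(\sin1)^{k+2}}\le(3/2)^k.$$

Hence $(E|U|^k)^{1/k}\le9l/b$, and Minkowski's inequality gives

$$E(1+|U|/\eta)^{4l}\le\big(1+9l/(b\eta)\big)^{4l}. \tag{9}$$

Define $\hat\mu(\lambda)=E\,m(\lambda-U)$. Then $\mu$ is the measure with transform $m$, multiplied by the characteristic function of $U$. It is real, even and supported in $[-b,b]$, and its total variation is at most $Cl$. By Lemma 2, (8) and (9), $\hat\mu H/G$ is also the transform of a finite real measure, and

$$\|\hat\mu\|_{M_p}+\|\hat\mu H/G\|_{M_p}\le C\gamma.$$

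Consequently $\mu*g\in C\gamma F_G$ for every $g\in F_G\cup F_H$. If $f=g$ on $D_b$, then $\mu*f=\mu*g$ on $D$. If $M<\infty$, then also $|\mu*f|\le ClM\le C\gamma M$. This proves the first inclusion. Interchanging $G$ and $H$ replaces $\hat\mu$ by $1-\hat\mu$, which proves the second. □

We now discretize $\mathcal H(l,\eta,Q)$. Let $\zeta=c_0Q^{-3}$. Classify $H$ by the degrees of its numerator and denominator, the sign of $A$, the grid interval of length $\zeta$ containing $\ln|A|$, and the grid squares of side $\zeta$ containing its zeros and poles. Choose representatives $H_1,\dots,H_N$ of the non-empty cells. Then $N\le Q^{Cl}$.

If $H$ and $H_i$ share a cell, then on the imaginary axis

$$|H/H_i-1|+|H_i/H-1|\le Cl\zeta Q\le Cc_0/l.$$

For a small absolute constant $c_0$, Lemma 2(a) gives $F_H\subset2F_{H_i}$ and $F_{H_i}\subset2F_H$. The same inclusions follow for the local classes.

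Next, pairing each zero with a pole shows that $(1+|\lambda|)|H(i\lambda)|\le Q^{Cl}$. By Lemma 2(a), every $g\in F_H$ has $\|g\|_\infty\le\|g\|_p+\|g'\|_p\le Q^{Cl}$.

By Lemma 3, Assumption S therefore holds with

$$\mathcal F_i=2F_{H_i}(D_b),\qquad\mathcal G_i=C\gamma F_{H_i}(D),\qquad T=Q^{Cl}.$$

Apply Lemma 1 with $\xi=Q^{-l}/72$ and $n=\lceil C'l\ln Q\rceil$, where $C'$ is large enough that $3T\sqrt Ne^{-n/16}\le Q^{-l}/2$. For $H$ in the cell of $H_i$ we have $F_H(D_b)\subset\mathcal F_i$ and $\mathcal G_i\subset2C\gamma F_H(D)$. Both inequalities in (4) now follow from (2). □

### 4.2. Proof of Corollary 1

The following lemma is also used for Theorem 2.

**Lemma 4.** *Let $0<\Delta\le1\le\Omega$ and $|\omega_j|\le\Omega$, and let the positive integers $s_j$ satisfy $2\sum_js_j\le l$. Then*

$$\Phi(\lambda):=\sum_j\sum_\pm\big(\Delta^2+(\lambda\mp\omega_j)^2\big)^{-s_j}=|H(i\lambda)|^2$$

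*for a real rational $H$ vanishing at infinity, with at most $l$ poles and gain in $[1,\sqrt l]$. Its zeros and poles lie in $\{|\mathrm{Re}\,z|\ge\Delta/l,\ |z|\le Cl\Omega\}$.*

*Proof.* Continue $\Phi$ to complex $\lambda$. Each term is the reciprocal of a product of at most $l$ linear factors. If $|\mathrm{Im}\,\lambda|<\Delta/l$, moving from $\mathrm{Re}\,\lambda$ to $\lambda$ changes the argument of each factor by less than $\pi/(2l)$. All terms then have positive real part, so $\Phi(\lambda)\ne0$.

If $|\lambda|\ge Cl\Omega$, each term equals $\lambda^{-2s_j}$ times a number within $1/2$ of 1. Let $s=\min_js_j$. At least two terms have this exponent, so $\mathrm{Re}(\lambda^{2s}\Phi)\ge1-\frac32l|\lambda|^{-2}>0$.

On the real line $\Phi$ is even and positive, so its zeros and poles are symmetric about both axes. Form $H$ from those in the upper half-plane, in the variable $z=i\lambda$. The squared gain is the number of terms with exponent $s$. □

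Take $H$ from Lemma 4 with $\Delta=1$, and put $H_{j\pm}(z)=(1+z\mp i\omega_j)^{-s_j}$. On the imaginary axis $|H_{j\pm}/H|\le1$ and

$$H=\sum_{j,\pm}H_{j\pm}\cdot\overline{(H_{j\pm}/H)}. \tag{10}$$

We have $a_je^{i\omega_jt}=H_{j+}(\partial)u_j$, where $u_j=e^{i\omega_jt}(1+\partial)^{s_j}a_j$ satisfies $\|u_j\|_p\le C$. By Lemma 2(a), $f\in F_{C_1H}(D_b)$ for some $C_1=C_1(l,p)$, with $D=[t_0-1,t_0+1]$ and $b=M=1$. Theorem 1 applies with $\eta=1/l$ and $Q=C\varepsilon^{-a}$. By (2), it remains to bound $\mathcal R_{\bar\varepsilon}[F_{C_1H}(D)]$.

By (10) and Lemma 2(a), every $g\in F_{C_1H}$ is a sum of terms $g_{j\pm}(t)e^{\pm i\omega_jt}$ with $\|g_{j\pm}\|_p+\|g_{j\pm}^{(s_j)}\|_p\le C$. In particular $|g|\le C$. Given $\Delta_j\ge1$, define $\phi$ by

$$1-\hat\phi(\lambda)=\prod_{j,\pm}\big(1-\chi((\lambda\mp\omega_j)/\Delta_j)\big).$$

Each factor is the transform of a measure of total variation at most $C$. The inverse transform of $\chi$ has integral 1, and all its other moments vanish. Taylor's formula and Hölder's inequality therefore show that the factor indexed by $(j,\pm)$ maps the corresponding term to a function bounded by $C\Delta_j^{-q_j}$. Hence $\|g-\phi*g\|_\infty\le C\sum_j\Delta_j^{-q_j}$.

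Since the inverse transform of $\chi$ decays rapidly, $\int_{|t|>1}|\phi|\le C\sum_j\Delta_j^{-l}$. This controls the extra bias at $t_0$ when $g$ is replaced outside $D$ by a function bounded by 1. Finally, $0\le\hat\phi\le1$, and $\hat\phi$ vanishes outside the bands $|\lambda\mp\omega_j|\le\Delta_j$. Now apply (3). The remainder $Q^{-l}$ is absorbed because $|\hat K|\le1$. □

### 4.3. Proof of Theorem 2

Constants depend on $K$ and $s$, and $\varepsilon$ is small. Put

$$k=\lfloor l/(2s)\rfloor,\qquad\Delta=Q^{-1/2},\qquad J=\lfloor Q^{1/4}\rfloor,\qquad x=\tau/\sqrt{k\ln Q}.$$

We may assume $x\le1$, since otherwise the conclusion is immediate.

By continuity, $|\hat K|\ge c$ on some bounded interval in $(0,\infty)$. As $kJ\Delta\to0$, the middle third of this interval contains $k$ groups of $J$ bands of length $2\Delta$, all disjoint. For a band with centre $\omega$ let

$$g_\omega(t)=\theta\cos(\omega t)\,\frac{\sin\Delta t}{\Delta t},\qquad\theta=c_1\varepsilon\sqrt{\Delta\ln Q}.$$

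Then $\|g_\omega\|_2^2=\pi\theta^2/(2\Delta)$. The functions $Kg_\omega$ are orthogonal, and for small $c_1$ they satisfy $\|Kg_\omega\|_2^2\le\frac12\varepsilon^2\ln J$.

Let $S$ select one centre from each group, and put $f_S=\sum_{\omega\in S}g_\omega$. Take $H$ from Lemma 4 for these centres, with all $s_j=s$, and set

$$H_S=(2\Delta^2)^{s/2}\|f_S\|_2\,H.$$

The scalar factor is of order $Q^{-1-s/2}\sqrt{k\ln Q}$, so $H_S\in\mathcal H(l,1/Q,Q)$. On the support of $\hat f_S$ we have $|H_S(i\lambda)|\ge\|f_S\|_2$. Hence $f_S\in F_{H_S}$.

*Known $S$.* Let $v=x^{-1/s}\le\sqrt{k\ln Q}$, so that $v\Delta\to0$. In (3) take a smooth even $\hat\phi$ with values in $[0,1]$, equal to 1 within distance $v\Delta$ of $\pm S$ and to 0 beyond distance $2v\Delta$. By the Cauchy–Schwarz inequality the squared bias is at most

$$\int_{\hat\phi\ne1}|H_S(i\lambda)|^2d\lambda\le C\Delta^{2s}\,\frac{k\theta^2}{\Delta}\,k(v\Delta)^{1-2s}=Ck^2\theta^2v^{1-2s}.$$

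The variance at noise level $\tau\varepsilon$ is at most $C\tau^2\varepsilon^2kv\Delta\le Ck^2\theta^2x^2v$. Therefore

$$\mathcal R_{\tau\varepsilon}[F_{H_S}]\le Ck\theta\,x^{1-1/(2s)}. \tag{11}$$

*Unknown $S$.* Draw $S$ uniformly. By orthogonality, the likelihood ratio of the resulting mixture with respect to $f=0$ has second moment at most $(1+J^{-1/2})^k\le e$. Since $f_S(0)=k\theta$, the Cauchy–Schwarz inequality gives, for any estimator,

$$k\theta\le\max_SE_{f_S}|\tilde f(0)-f_S(0)|+\sqrt e\,\big(E_0\tilde f(0)^2\big)^{1/2}\le3\max_S\mathcal R_\varepsilon[\tilde f;F_{H_S}].$$

Here $k\theta\ge cQ^{-5/4}$, while $Q^{-l}\le Q^{-2}$. The hypothesis and (11) thus give $Bx^{1-1/(2s)}\ge c$, which is the assertion. □

### 4.4. Proof of Theorem 3

For any $\omega\ge0$ and $d\le1$, the filter

$$\phi(t)=\chi(t/d)\cos\omega t\Big/\int\chi(x/d)\cos^2(\omega x)\,dx$$

has no bias on $S(\omega,d)$. The denominator is at least $cd$, so (3) gives

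$$\mathcal R_\varepsilon[S(\omega,d)]\le C\varepsilon d^{-1/2}(\omega+1/d)^\alpha.$$

For both classes in the theorem, this bound is of order $\varepsilon^{1/(2\alpha+2)}$.

Now let $f_1=\cos\omega t$ and $f_0=(1-\chi(t/2d))\cos\omega t$. Then $f_1\in S(\omega,1)$, $f_0\in S(0,d)$ and $f_1(0)-f_0(0)=1$. Frequencies $|\lambda|\ge\omega/2$ contribute at most $Cd\omega^{-2\alpha}=C\varepsilon^2$ to $\|K(f_1-f_0)\|_2^2$. The remaining frequencies contribute less than any power of $\varepsilon$, because $\hat\chi$ decays rapidly and $\omega d$ is a negative power of $\varepsilon$. The two laws therefore have bounded Kullback–Leibler divergence, and the two-point lower bound applies. □

### 4.5. Proof of Theorem 4

*Part* (i). Constants depend only on $l$. Put $\chi_Q(\lambda)=\chi(|\lambda|/2Q)$. We need two further published results.

- The Hilbert transform $\mathsf H$ satisfies $\int|\mathsf Hg|^2w\le C\int|g|^2\mathsf M^3w$ for all $w\ge0$, where $\mathsf M^3$ is the third iterate of the Hardy–Littlewood maximal operator (Pérez 1994).
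- The maximal operator over segments in any $J\ge2$ directions has norm at most $C\ln J$ on $L_2(\mathbb R^2)$ (Katz 1999).

Up to modulation, the Fourier projection $\Pi_j$ onto a half-plane is a linear combination of the identity and a directional Hilbert transform. Testing $\sum_j|\Pi_jg_j|^2$ against $w\in L_2$, we obtain

$$\Big\|\Big(\sum_{j\le J}|\Pi_jg_j|^2\Big)^{1/2}\Big\|_4\le C(\ln2J)^{3/2}\Big\|\Big(\sum_{j\le J}|g_j|^2\Big)^{1/2}\Big\|_4. \tag{12}$$

The last step of the next proof follows Fefferman (1973) and Córdoba (1977).

**Lemma 5.** *Let $m$ be a rational function on $\mathbb R^2$ of degree at most $C_0$, with $|m|\le1$. Suppose its derivatives of order at most 3 are bounded by $Q^{C_0}$ on $\{|\lambda|\le2Q\}$. Then $\|m\chi_Q\|_{M_p}\le C(\ln Q)^7$ for $4/3\le p\le4$, where $C$ depends only on $C_0$.*

*Proof.* By duality and interpolation it suffices to take $p=4$, and we may assume that $m$ is real.

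*Reduction to sets.* Let $\nu_\delta$ be the centred Gaussian density of scale $\delta$, and put $[g]=\|(g\chi_Q)*\nu_\delta\|_{M_4}$. Translation invariance of the multiplier norm, and the $L_1$-norm of the convolution kernel, give respectively

$$[g]\le C\|g\|_{M_4},\qquad[g]\le C\delta^{-2}\|g\|_1.$$

If $\hat h=m\chi_Q$, the derivative bounds and Plancherel's theorem give $\int|t||h(t)|\,dt\le Q^C$. Thus $\|m\chi_Q\|_{M_4}\le[m]+C\delta Q^C\le[m]+1$ for a suitable $\delta=Q^{-C'}$.

Apply (7) on $[-2Q,2Q]^2$ and rescale this square to $[0,1]^2$; affine maps preserve multiplier norms. It is then enough to prove the following, with $\xi=Q^{-C''}$ and $C''$ a large constant. If $E\subset[0,1]^2$ is semialgebraic of bounded complexity, then $\mathbf 1_E$ is within $C\xi$ in $L_1$ of a multiplier of norm at most $C(\ln Q)^7$.

*Reduction to arcs.* By cylindrical decomposition (Bochnak *et al.* 1998), $\mathbf 1_E$ is almost everywhere a signed sum of boundedly many indicators of sets $\{x\in I,\ 0<y<\psi(x)\}$. Here $I$ is an open interval, and $\psi:I\to[0,1]$ is smooth and semialgebraic of bounded complexity. After boundedly many further cuts, $\psi''$ is monotone and of one sign.

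If $|\psi''|\ge A$ on an interval of length $x$, then $Ax^2\le8$. The interval where $|\psi''|>\xi^{-2}$ thus has length $O(\xi)$, and we discard it. On the interval where $|\psi''|<\xi$ we replace $\psi$ by its chord, with error $O(\xi)$. The rest splits into $O(\ln Q)$ intervals, on each of which $|\psi''|$ varies by a factor of at most 2.

On each of these the region is a trapezoid, plus or minus the lens between the graph and its chord. A trapezoid is an intersection of four half-planes, so its multiplier norm is bounded. An affine map takes the lens to one over $[0,1]$ with $1\le\psi''\le2$, and the inverse map multiplies areas by at most 8.

*The lens.* For each dyadic interval of length $2^{-k}$, take the triangle whose vertices lie on the graph above its endpoints and midpoint. These triangles, over all $k\ge0$, tile the lens. Generations $k\ge k_0$ have total area $O(4^{-k_0})$, so we need only keep $O(\ln Q)$ generations.

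Fix $k$, and let $S_j$ be the Fourier projection onto the $j$th triangle $T_j$ of that generation. The sets $T_i+T_j$ have bounded overlap. Indeed, a point of such a set has the form

$$\big(2u,\ \psi(u+x)+\psi(u-x)+O(4^{-k})\big),\qquad x\ge0,$$

where $u\pm x$ lie in the two dyadic intervals. The derivative of $\psi(u+x)+\psi(u-x)$ in $x$ is at least $2x$. The point therefore determines $u$, and determines $x$ up to $O(2^{-k})$.

Plancherel's theorem, applied to $\sum_{i,j}S_ig\,S_jg$, now gives

$$\Big\|\sum_jS_jg\Big\|_4\le C\Big\|\Big(\sum_j|S_jg|^2\Big)^{1/2}\Big\|_4.$$

Write $S_j$ as three half-plane projections composed with the projection onto the vertical strip over the $j$th interval. Apply (12) three times, and then (6) in the first variable. The right-hand side is at most $C(k+1)^{9/2}\|g\|_4$. Summing over generations and lenses gives the bound $C(\ln Q)^{13/2}$. □

For $P_0,P_1\in\mathcal P(l,Q)$, evaluated at $i\lambda$, put

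$$\Sigma=|P_0|^2+|P_1|^2+2Q^{-2},\qquad m=\frac{|P_1|^2+Q^{-2}}{\Sigma},\qquad\hat\mu=m\chi_Q.$$

Then

$$P_0\,m=\frac{P_0\overline{P_1}}{\Sigma}\cdot P_1+\frac{P_0Q^{-1}}{\Sigma}\cdot Q^{-1}. \tag{13}$$

The function $m$ and both fractions in (13) are bounded by 1. Since $\Sigma\ge2Q^{-2}$, they satisfy the hypotheses of Lemma 5. Hence $\mu*f\in C(\ln Q)^7V_{P_0}$, directly if $f\in V_{P_0}$, and by (13) if $f\in V_{P_1}$. By symmetry, $f-\mu*f\in C(\ln Q)^7V_{P_1}$ in both cases.

Round the coefficients of $P$ towards zero to multiples of $c(l)Q^{-l-1}$, obtaining $P^\circ$. Bernstein's inequality gives $V_P\subset2V_{P^\circ}$ and $V_{P^\circ}\subset2V_P$, and also $\|f\|_*\le CQ^3$ on $V_P$. There are at most $Q^C$ rounded polynomials. Assumption S therefore holds for the sets $2V_{P^\circ}$ and $C(\ln Q)^7V_{P^\circ}$. Lemma 1 with $n=\lceil C\ln Q\rceil$ and $\xi=1/(72Q)$, followed by (2), proves (i).

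*Part* (ii). Let $e_r(t)=J_0(r|t|)$ be the mean of $e^{i\lambda\cdot t}$ over the circle $|\lambda|=r$, so that $\nabla^2e_r=-r^2e_r$. The Bessel function satisfies $|J_0(x)|+|J_0'(x)|\le C(1+x)^{-1/2}$. For $r\in[1,5]$ and $0<w\le1$ it follows that $|e_{r+w}(t)-e_r(t)|\le C\min\{1,w|t|\}|t|^{-1/2}$. Integrating, we get for $4<q\le\infty$

$$\|e_r\|_q\le C,\qquad\|e_{r+w}-e_r\|_q\le Cw^{1/2-2/q}. \tag{14}$$

Write $\chi_{r,\varepsilon}(\lambda)=\chi((|\lambda|^2-r^2)/\varepsilon)$.

*The case $p>4$.* For the disc, $\hat K(\lambda)=2J_1(|\lambda|)/|\lambda|$ has a simple zero at a radius $r_0\in(3,4)$. Put $r=r_0+\varepsilon$ and $\beta=1/2-2/p$, and take

$$P_0(\partial)=c_1\varepsilon^{-\beta}(1-\nabla^2),\qquad P_1(\partial)=Q^{1/2}(\nabla^2+r^2).$$

By (14), $f_0=e_r-e_{r_0}\in V_{P_0}$ for small $c_1$, and $f_1=e_r\in V_{P_1}$. Since $Kf_0=Kf_1$ and $f_1(0)-f_0(0)=1$, the risk on the union is at least $1/2$.

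Let $p'$ be the conjugate exponent. The kernel of $(1-\nabla^2)^{-1}$ lies in $L_{p'}$, so the zero estimator has risk $O(\varepsilon^\beta)$ on $V_{P_0}$.

On $V_{P_1}$ use (3) with $\hat\phi=\chi_{r,\varepsilon}$. Its support has area $O(\varepsilon)$, and $|\hat K|\ge c\varepsilon$ there, so the stochastic term is $O(\varepsilon^{1/2})$. Also $f-\phi*f=h*(\nabla^2+r^2)f$, where $\hat h=(1-\hat\phi)/(r^2-|\lambda|^2)$. The derivatives of $\hat h$ of order at most 2 are bounded by $C\varepsilon^{-3}(1+|\lambda|)^{-2}$. Hence

$$\|h\|_{p'}\le C\|(1+|t|^2)h\|_2\le C\varepsilon^{-3},$$

and the bias is at most $C\varepsilon^{-3}Q^{-1/2}=C\varepsilon^{1/2}$.

*The case $p<4/3$.* Now $p'>4$. Take $\|f\|_*=|\langle f,e_1\rangle|/\|e_1\|_{p'}$. Put $w=\varepsilon^{1/4}$, $r=1+w$, and

$$\hat K=\chi_{r,\varepsilon},\qquad P_0=1,\qquad P_1(\partial)=c_2\varepsilon^{-1/2}(\nabla^2+r^2).$$

Since $\langle(\nabla^2+r^2)f,e_1\rangle=(r^2-1)\langle f,e_1\rangle$, the zero estimator has risk $O(\varepsilon^{1/4})$ on $V_{P_1}$.

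For $V_{P_0}$, let $h=\int e_x\,\pi(x)\,dx$, where $\pi\le C/\varepsilon$ is a smooth probability density on the radii at which $\hat K=1$. Then $h$ is a Schwartz function, $Kh=h$ and $\|h\|_2\le C\varepsilon^{-1/2}$. By (14), $\|h-e_1\|_{p'}\le Cw^{1/2-2/p'}$. Thus $Y(h)$ estimates $\langle f,e_1\rangle$ with risk bounded by a positive power of $\varepsilon$.

Finally, let $\hat f_0(\lambda)=c_3\chi(|\lambda|^2/8)$ and $\hat f_1=c_3\chi_{r,2\varepsilon}$, with $c_3>0$ chosen so that $\|f_0\|_p=1$. The planar inequality $\|g\|_1\le C\|\hat g\|_2^{1/2}\|\nabla^2\hat g\|_2^{1/2}$, together with $\|g\|_p\le\|g\|_1+\|g\|_2$, gives

$$\|f_1\|_p\le C\varepsilon^{-1/2},\qquad\|(\nabla^2+r^2)f_1\|_p\le C\varepsilon^{1/2}.$$

So $f_0\in V_{P_0}$, and $f_1\in V_{P_1}$ for small $c_2$. We have $Kf_0=Kf_1$, while $\langle f_0-f_1,e_1\rangle=c_3$. The risk on the union is therefore at least $c_3/(2\|e_1\|_{p'})$. □
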